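\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\rE}{{\mathbb E}}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\reg}{\mathrm{REG}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\sq}{\mathrm{sq}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Feel-Good Exploration with Hidden Feedback Graphs:\\ Independence Number Regret for Contextual Bandits\\ and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an action also reveals the outcomes of other actions, the regret of a multi-armed bandit is governed by the independence number $\alpha$ of the feedback graph. Whether the same holds in reinforcement learning has been open: known upper bounds use the size of the largest acyclic induced subgraph, which can be the number of state-action pairs even if $\alpha=1$. We show that $\alpha$ is the right quantity for episodic MDPs with a fixed initial state, even when the graphs are directed, change over time, and are never shown to the player. One algorithm has leading regret $\tilde O(H\sqrt{\alpha T})$, which is minimax optimal. A second has regret $\mathrm{poly}(H)\cdot\tilde O(\sqrt{\alpha T})$ for every $T$, with only logarithmic dependence on the numbers of states and actions. Both start from the observation that Feel-Good Thompson Sampling can explore without knowing what its actions will reveal. We develop this first for contextual bandits with $N$ candidate models and hidden adversarial graphs, where we obtain regret $O(\sqrt{\alpha T\ln N\ln T})$ without a model of the graphs and without knowing $\alpha$.
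\end{abstract}

\section{Introduction}

We study decision problems with side observations, described by a feedback graph \cite{MS11} that is hidden from the player \cite{CHK16}. In the contextual bandit version, round $t=1,\ldots,T$ goes as follows.
\begin{itemize}
\item An adversary, who knows the past, selects a context $x_t$ and a directed graph $G_t$ on the action set $\cA$, with all self-loops. It shows only $x_t$.
\item The player selects $a_t\in\cA$ and earns $r_t(a_t)$.
\item The player sees the set $O_t=\{a: a_t\to a\text{ in }G_t\}$ and the rewards $r_t(a)$ for $a\in O_t$.
\end{itemize}
Let $f_*(x,a)$ be the mean reward and $f_*(x)=\max_af_*(x,a)$. We wish to bound
\[
\rE\sum_{t=1}^T\reg_t,\qquad \reg_t=f_*(x_t)-f_*(x_t,a_t).
\]
The independence number $\alpha(G)$ is the size of the largest vertex set with no edge, in either direction, between distinct members. In multi-armed bandits it takes the place of the number of actions in the regret. We ask whether it can do so in two harder problems.

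The first is the game above with a general class of reward models. The second is episodic reinforcement learning, where the graph is on state-action pairs \cite{DMMSS20}. The obstacle is the same in both. Importance weighting and explicit exploration designs need to know who observes whom. Optimism does not need the graph, but it is deterministic, and a directed graph can make it learn about one action at a time.

Feel-Good Thompson Sampling, introduced by Zhang \cite{Z21}, avoids both difficulties. It randomizes among models that promise a large reward, and the feedback structure enters only its analysis, through a decoupling inequality. We prove such an inequality for graphs and use it to obtain three results.
\begin{itemize}
\item For contextual bandits with $N$ models, the regret is $O(\sqrt{\alpha T\ln N\ln T})$, where $\alpha$ is an unknown bound on the average of $\alpha(G_t)$ (Theorem~\ref{thm:adaptive}).
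\item For MDPs with horizon $H$, the minimax regret for large $T$ is $H\sqrt{\alpha T}$ up to logarithms (Theorem~\ref{thm:sharp}).
\item For graphs fixed in advance, a polynomial factor in $H$ removes all polynomial dependence on the size of the MDP (Theorem~\ref{thm:free}).
\end{itemize}

\section{Related Work}

For multi-armed bandits, the rate $\tilde\Theta(\sqrt{\alpha T})$ was established in \cite{MS11,ACGMMS17}. Cohen, Hazan and Koren \cite{CHK16} showed that with hidden graphs it is attainable for stochastic rewards, but not for adversarial ones. Thompson Sampling with graphs has been analyzed for Bayesian regret \cite{LZS18} and for fixed undirected graphs \cite{LTW20}. These works have no contexts.

For contextual bandits with general function classes, \cite{ZZVLM23} obtains independence number bounds when the graph is shown before the player acts. When it is not, \cite{ZZLM24} assumes that its distribution given the context lies in a known class, and pays for learning that class. We need no such class.

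Reinforcement learning with feedback graphs was introduced by Dann, Mansour, Mohri, Sekhari and Sridharan \cite{DMMSS20}, which is the closest earlier work. For a fixed graph, their optimistic algorithm has regret
\[
\tilde O\big(H\sqrt{\mathrm{mas}\cdot T}+\mathrm{mas}\cdot\hat SH^2\big),
\]
where $\mathrm{mas}$ is the size of the largest acyclic induced subgraph and $\hat S$ bounds the number of successor states. Their lower bound is $\Omega(H\sqrt{\alpha T})$. We know of no later work that closes this gap. Theorem~\ref{thm:sharp} replaces $\mathrm{mas}$ by $\alpha$ in the leading term, and Theorem~\ref{thm:free} removes both $\mathrm{mas}$ and $\hat S$.

The Feel-Good term, the regret decomposition, and the combination of decoupling with online aggregation are from \cite{Z21}, which does not consider side observations. They were developed further in \cite{FGQRS23,NPS24}. Our MDP algorithms also borrow mirror descent on occupancy measures \cite{ZN13}, reference value functions \cite{ZZJ20}, and the reward for reaching poorly known pairs in R-max \cite{BT02}. Temporal differences are used to correct a coarse transition model in \cite{LT26}. Optimism is combined with entropy regularization in \cite{O21}, and Tsallis entropy is used on the sequence form of a policy in \cite{FMKMPV23}.

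Our results have limits. The bandit algorithm enumerates the model class. The two MDP algorithms need an upper bound on $\alpha$. The first has a large lower-order term, and the second has a large power of $H$.

\section{Thompson Sampling with Side Observations}

Each model $\theta\in\Omega$ predicts mean rewards $f(\theta,x,a)$. We write $a(\theta,x)$ for a maximizing action, and $f(\theta,x)=f(\theta,x,a(\theta,x))$ for the reward that $\theta$ promises. Algorithm~\ref{alg:ts} samples a model and follows it. Everything depends on the choice of the loss $L_t$.

\begin{algorithm}[H]
\caption{Thompson Sampling with hidden graphs}\label{alg:ts}
\begin{algorithmic}[1]
\STATE Let $q_1$ be uniform on $\Omega$
\FOR{$t=1,\ldots,T$}
\STATE Receive $x_t$, sample $\theta_t\sim q_t$, and play $a_t=a(\theta_t,x_t)$
\STATE Receive the rewards on $O_t$, and set $q_{t+1}(\theta)\propto q_t(\theta)\exp(-L_t(\theta))$
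\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Suboptimality of Optimism and of Plain Regression}

Optimism plays the greedy action of the most promising model that fits the data. Regression reductions \cite{FR20,ZZVLM23} bound the regret of each round by $\mu$ times the squared error of a prediction, plus a remainder that should be $\tilde O(\alpha/\mu)$. Neither approach works here.

\begin{proposition}
Let $\cA=\{1,\ldots,K\}$ with $K\ge2$.

(i) There is a noiseless problem with $K$ models and $\alpha=1$ on which optimism has regret $\min(T,K-1)/2$.

(ii) Let the prediction be $1/2$ for all actions, and let $\mu\ge K$. For every action distribution $p$, there are $f_*$ and a graph with $\alpha=2$ for which the expected regret exceeds $\mu$ times the expected squared error on $O_t$ by at least $K/(16\mu)$.
\end{proposition}
\begin{proof}
(i) Let $a\to a'$ whenever $a'\le a$. Put $f(\theta_j,x,a)=(1-j/(2K))I(a=j)$, and let $\theta_K$ be true. Playing $j<K$ refutes only $\theta_1,\ldots,\theta_j$, so optimism plays $1,2,\ldots,K-1$ in turn.

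(ii) Choose $a_*$ with $p(a_*)\le1/K$. Isolate it, and make the other actions a clique. Give $a_*$ mean $1/2+\Delta$ and the others mean $1/2$. The regret is at least $\Delta/2$ and the squared error is at most $\Delta^2/K$. Take $\Delta=K/(4\mu)$.
\end{proof}

\subsection{A Feel-Good Loss for Graph Feedback}

Adding up the squared errors over $O_t$ would overcount the evidence, since the rewards of one round may be strongly correlated. We instead test each model at its own greedy action. Let $p_t$ be the law of $a(\theta,x_t)$ under $\theta\sim q_t$, and put
\[
f_\theta=f(\theta,x_t,\cdot),\quad a_\theta=a(\theta,x_t),\quad \bar f=\rE_{\theta\sim q_t}f_\theta,\quad \sq_t(g,a)=I(a\in O_t)(g(a)-r_t(a))^2 .
\]
With $\eta=1/72$, our loss is
\begin{equation}
L_t(\theta)=\eta\big[\sq_t(f_\theta,a_\theta)-\sq_t(\bar f,a_\theta)\big]+2\eta\,\rE_{a\sim p_t}\sq_t(f_\theta,a)-\lambda f(\theta,x_t).\label{eq:loss}
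\end{equation}
In the first term, the baseline $\bar f$ keeps a model from being charged for noise merely because its action was observed. The second term keeps the baseline accurate. The last is the Feel-Good term of \cite{Z21}. No term requires the probability that an action is observed.

\section{Theoretical Analysis}

\begin{assumption}\label{as:bandit}
We have $|\Omega|=N\ge3$, $f\in[0,1]$, and $f_*=f(\theta_*,\cdot,\cdot)$ for some $\theta_*\in\Omega$. Given the past, $x_t$ and $G_t$, the vector $r_t\in[0,1]^\cA$ has mean $f_*(x_t,\cdot)$ and is independent of $\theta_t$. Its coordinates may be dependent. Finally, $\sum_t\alpha(G_t)\le\alpha T$ almost surely.
\end{assumption}

Let $\rE_t$ denote expectation given the past, $x_t$ and $G_t$. Put $e_t(\theta)=f(\theta,x_t)-f_*(x_t,a_\theta)$. As in \cite{Z21},
\begin{equation}
\rE_t\,\reg_t=\underbrace{\rE_{\theta\sim q_t}e_t(\theta)}_{\BE_t}-\underbrace{\rE_{\theta\sim q_t}[f(\theta,x_t)-f_*(x_t)]}_{\FG_t}.\label{eq:decomp}
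\end{equation}
To decouple $\BE_t$, we show that the action of one sampled model is usually observed by that of an independent one. The next lemma is a form of the graph inequalities in \cite{ACGMMS17} that does not involve the number of vertices. Write $\ln_+=\max(\ln,0)$.

\begin{lemma}\label{lem:graph}
Let $p$ be a finitely supported distribution on the vertices of a graph $G$ with all self-loops and $\alpha(G)\le\alpha$. Let $o(a)=p(\{a':a'\to a\})$. Then for all $\epsilon>0$,
\[
\rE_{a\sim p}\min(1,\epsilon/o(a))\le2\alpha\epsilon\,(1+\ln_+(1/\epsilon)).
\]
The same holds if $o$ is averaged over several such graphs.
\end{lemma}
\begin{proof}
Fix a vertex set $W$. Consider $\sum y_ay_{a'}$, taken over ordered pairs in $W$ that are equal or adjacent, where $y\ge0$ has total mass $p(W)$. This form is affine when mass is moved between two adjacent vertices. It therefore has a minimizer supported on an independent set, and is at least $p(W)^2/\alpha$ \cite{MS65}. Each such pair has an edge in some direction, so
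\[
\sum_{a\in W}p(a)o(a)\ge p(W)^2/(2\alpha).
\]
This inequality is preserved by averaging $o$. Taking $W=\{o\le v\}$ gives $p(o\le v)\le2\alpha v$. Hence the expectation is at most $\int_0^1\min(1,2\alpha\epsilon/y)\,dy$, which proves the claim.
\end{proof}

Let $o_t(a)=\rE_tI(a\in O_t)$, which is the function $o$ for $p_t$ and $G_t$. Let $\LS_t=\rE_{\theta\sim q_t}o_t(a_\theta)e_t(\theta)^2$. For $|e|\le1$ and $\mu>0$, we have $|e|\le\mu oe^2+\min(1,1/(4\mu o))$. Lemma~\ref{lem:graph} thus gives the decoupling inequality
\begin{equation}
\BE_t\le\rE_{\theta\sim q_t}|e_t(\theta)|\le\mu\,\LS_t+\frac{\alpha(G_t)}{2\mu}(1+\ln_+(4\mu)).\label{eq:dc}
\end{equation}
The remaining terms are controlled by aggregation, as proved in Appendix~\ref{apx:bandit}.

\begin{lemma}\label{lem:step}
If $\lambda\le1/2$, then
$\LS_t/108-\lambda\FG_t\le\rE_t\ln\big(q_{t+1}(\theta_*)/q_t(\theta_*)\big)+3\lambda^2$.
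\end{lemma}

Take $\mu=1/(108\lambda)$ in \eqref{eq:dc}, substitute into \eqref{eq:decomp}, and sum Lemma~\ref{lem:step} over $t$. This gives our first bound.

\begin{theorem}\label{thm:bandit}
Under Assumption~\ref{as:bandit}, Algorithm~\ref{alg:ts} with loss \eqref{eq:loss} and $0<\lambda\le1/2$ satisfies
\[
\rE\sum_{t=1}^T\reg_t\le\frac{\ln N}{\lambda}+57\lambda\alpha T\,(1+\ln(1/\lambda)).
\]
\end{theorem}

A player who never sees the graphs may not know $\alpha$. It does see how far its rewards fall short of the promises, and this is enough to tune $\lambda$. For $k=1,2,\ldots$, let $R_k=2^k\sqrt{T\ln N}$. In epoch $k$, restart Algorithm~\ref{alg:ts} with $\lambda=(\ln N)/R_k$. End the epoch when its sum of $f(\theta_t,x_t)-r_t(a_t)$ exceeds $12R_k$.

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{as:bandit}, this procedure, which does not use $\alpha$, satisfies
\[
\rE\sum_{t=1}^T\reg_t\le2000\sqrt{\alpha T(1+\ln T)\ln N}.
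\]
\end{theorem}

\section{Examples}

\subsection{No side observations}
With $K$ actions and only self-loops, $\alpha=K$. The known lower bound is $\Omega(\sqrt{KT\ln N/\ln K})$ for $N\ge K$ and large $T$ \cite{ADKLS12}. Theorem~\ref{thm:adaptive} is therefore minimax optimal up to logarithms of $\alpha$ and $T$.

\subsection{Censoring in an unknown order}
Suppose that in each round the actions are secretly ranked, and an action reveals those below it. Then $\alpha=1$, and the regret is $O(\sqrt{T\ln N\ln T})$. This holds for infinitely many actions, and for a new adversarial ranking in every round.

\section{Generalization to Reinforcement Learning}

Consider an MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Each pair $z=(s,a)$ has an unknown law of $(r,s')$, with $r\in[0,1]$, mean reward $r(z)$ and transition kernel $P(\cdot|z)$. Following \cite{DMMSS20}, episode $t=1,\ldots,T$ goes as follows, except that we hide the graph and let it change.
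\begin{itemize}
\item The adversary secretly selects a directed graph $G_t$ on the pairs, with all self-loops.
\item At each step $h=1,\ldots,H$, the player executes a pair $z_h=(s_h,a_h)$.
\item For every $z$ with $z_h\to z$, it receives a sample $(r,s')$ whose law, given all that came before, is that of $z$. The sample for $z_h$ is the actual transition.
\end{itemize}
Samples received at the same step may be dependent. The successive samples of any one pair are i.i.d.

Let $V(\pi)$ be the expected total reward of a policy, $V_h^*$ the optimal value function, and $\pi^*$ a policy that is optimal at every step and state. Put
\[
\gap(\pi)=V(\pi^*)-V(\pi),\qquad \iota=\ln(16S^2AH^4T^2),
\]
and let $\reg_t$ be the gap of the policy of episode $t$. We write $Pv(z)=\sum_{s'}P(s'|z)v(s')$, and assume $T\ge2$ and $1\le\alpha\le SA$.

Two reductions from the $\Omega(\sqrt{KT})$ bound for $K$-armed bandits \cite{ACFS02} show what can be hoped for. First, let $K$ initial actions lead at random to absorbing states with reward $0$ or $1$, and let all other pairs form a clique. Then $\alpha=K+1$ and the regret is $\Omega((H-1)\sqrt{\alpha T})$.

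Second, the initial state cannot be adversarial (compare \cite{WHZ24}). Take $H=1$ and $A=2$, and let each pair reveal all pairs of smaller states, so that $\alpha=2$. Presenting the states in increasing order, each $T/S$ times, forces regret $\Omega(\sqrt{ST})$. An i.i.d.\ initial state is harmless, since one can prepend a start state.

Treating whole MDPs as models would make $\ln N$ at least of order $SA$, which cancels the benefit of the graph. We therefore apply the Feel-Good principle locally, in two ways.

\subsection{Feel-Good Weights on Occupancy Measures}

The first algorithm has two phases. In the warm-up, let $m(z)$ count the samples of $z$, and let $\hat r,\hat P$ be the empirical model, chosen arbitrarily if $m(z)=0$. Put
\[
\xi(z)=\min(1,4SH\iota/m(z)),\qquad \gamma=10^4H^5T^{1/3},\qquad T_1=\lceil T^{2/3}\rceil .
\]
After the warm-up we freeze $\hat r,\hat P,\xi$. We then set $\hat V_{H+1}=0$ and
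\begin{align*}
\hat V_h(s)&=\max\Big(0,\ \max_a\big[\hat r+\hat P\hat V_{h+1}-2H\sqrt\xi\big](s,a)\Big),\\
u(h,z)&=r(z)+(P-\hat P)\hat V_{h+1}(z),\\
w(h,z)&=H+\Var_{\hat P(\cdot|z)}(\hat V_{h+1})+H^2\xi(z).
\end{align*}
The unknown gain $u$ corrects the frozen model to first order. Each new sample of $z$ gives the unbiased estimate $r+\hat V_{h+1}(s')-\hat P\hat V_{h+1}(z)$ of it.

Let $\hat u_t(h,z)$ be the average of these estimates before episode $t$, and let $n_t(z)$ be $H\iota$ plus their number. Put $c(z)=1+H\sqrt{\xi(z)}$. The promise $U_t(h,z)$ equals $c(z)$ if $n_t(z)<2H\iota$. Otherwise it is $\hat u_t+6\sqrt{w\iota/n_t}$, clipped to $[-c(z),c(z)]$.

Let $Q$ be the polytope of occupancy measures $q(h,z)$ under $\hat P$, with the unreachable coordinates deleted. Define
\[
D_w(q,q')=\sum_{h,z}w\,\big(q\ln(q/q')-q+q'\big).
\]

\begin{algorithm}[H]
\caption{Feel-Good weights on occupancy measures}\label{alg:occ}
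\begin{algorithmic}[1]
\STATE For $T_1$ episodes, play an optimal policy for the current $\hat P$ with rewards $\hat r+\gamma\xi$
\STATE Freeze the model, and set $\lambda=H/\sqrt{\alpha\iota T}$ and $\tilde q_{T_1+1}\equiv e^{-\iota}$
\FOR{$t=T_1+1,\ldots,T$}
\STATE Let $q_t=\arg\min_{q\in Q}D_w(q,\tilde q_t)$, and play $\pi_t(a|h,s)\propto q_t(h,s,a)$
\STATE Set $\tilde q_{t+1}=q_t\cdot\exp(\lambda U_t/w)\cdot n_t/n_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The policy is arbitrary at states that are unreachable under $\hat P$. The exponential factor is the Feel-Good term. The factor $n_t/n_{t+1}$ replaces the likelihood: a promise has squared error $\tilde O(w/n_t)$, and is charged accordingly each time its pair is observed.

\subsection{Feel-Good Planning on Trajectories}

A Feel-Good posterior trades promised reward against relative entropy to the prior. The second algorithm makes this trade along a single trajectory, so that it never pays for a whole table. Reaching a poorly sampled pair earns a promise $\beta$. The promise is discounted by a small power of the likelihood ratio between the actions taken and uniform ones. Let
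\begin{gather*}
b=\lceil H\log_2(2AHT)\rceil,\quad \varepsilon=2^{1/b}-1,\quad \kappa=\varepsilon/25,\quad K=\lceil\iota/\kappa\rceil,\quad\beta_k=(1+\kappa)^{k-1},\\
\iota'=c_0H\iota,\qquad C=900H^3\iota'/\kappa^2,\qquad \Lambda=2\kappa\alpha CK\iota/H^3,
\end{gather*}
where $c_0$ is a large absolute constant. Let $\zeta(y)$ be $\min(2^{1/H},(2Ay)^{-1/b})$, rounded down to an integer power of $e^{\kappa/H}$.

Each episode gets an independent uniform label $(h,k)\in[H]\times[K]$, and its samples go into store $(h,k)$. At the start of batch $k$, store $(h,k)$ gives counts $n_h$, an empirical model $\hat r_h,\hat P_h$, and $\hat\xi_h=C/(C+n_h)$. With $W_{H+1}=0$ and $M_a=M\zeta(y(a))$, compute
\begin{equation}
W_h(s,M)=\max_{y}\sum_ay(a)\Big[\hat\xi_h\,\beta_kM_a+(1-\hat\xi_h)\big(\hat r_h+\hat P_hW_{h+1}(\cdot,M_a)\big)\Big](s,a).\label{eq:plan}
\end{equation}
The maximum is over action distributions $y$. It is attained by upper semicontinuity, and ties are broken by a fixed rule.

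\begin{algorithm}[H]
\caption{Feel-Good planning on trajectories}\label{alg:traj}
\begin{algorithmic}[1]
\FOR{batches $k=1,2,\ldots$, until $T$ episodes have been played}
\STATE Solve \eqref{eq:plan} for $h=H,\ldots,1$
\STATE Let $\pi_k$ start from $M=1$, draw $a$ from the maximizing $y$, and replace $M$ by $M_a$
\STATE Play $\pi_k$ for $\lceil\Lambda\beta_k^2\rceil$ episodes
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

The constants in the next two theorems are absolute. The proofs are in Appendices~\ref{apx:sharp} and~\ref{apx:free}.

\begin{theorem}\label{thm:sharp}
Let the graphs be chosen adaptively, with $\sum_t\alpha(G_t)\le\alpha T$ almost surely. Then Algorithm~\ref{alg:occ} satisfies
\[
\rE\sum_{t=1}^T\reg_t=O\big(H\iota^{3/2}\sqrt{\alpha T}+H^7S^2A\,\iota^2\,T^{1/3}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:free}
Let the graphs be fixed in advance, with $\alpha(G_t)\le\alpha$ for all $t$. Assume that the joint law of the samples at a step does not depend on earlier episodes. Then Algorithm~\ref{alg:traj} satisfies
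\[
\rE\sum_{t=1}^T\reg_t=O\big(H^8\iota^5\sqrt{\alpha T}\big).
\]
\end{theorem}

For example, suppose that the pairs are secretly ranked and each reveals those below it. Then $\mathrm{mas}=SA$, so the leading term in \cite{DMMSS20} is the same as without side observations. Since $\alpha=1$, Theorem~\ref{thm:free} gives regret $\mathrm{poly}(H,\iota)\sqrt T$, which is useful even with exponentially many states.

\section{Conclusion}

Feel-Good exploration benefits from side observations without knowing where they will come from. This yields independence number bounds for contextual bandits with hidden graphs, and closes the gap between acyclic subgraphs and independent sets for MDPs with a fixed initial state. It remains open whether a single algorithm attains $\tilde O(H\sqrt{\alpha T})$ for all $T$, and whether Theorem~\ref{thm:adaptive} can be achieved without enumerating the models.

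\appendix
\section{Proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:adaptive}}\label{apx:bandit}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Abbreviate $f_*(x_t,\cdot)$ to $f_*$, and let
\begin{gather*}
\ell_1(\theta)=\sq_t(f_\theta,a_\theta)-\sq_t(\bar f,a_\theta),\qquad
\ell_2(\theta)=\rE_{a\sim p_t}[\sq_t(f_\theta,a)-\sq_t(f_*,a)],\\
X(\theta)=-\eta\ell_1(\theta)-2\eta\ell_2(\theta)+\lambda(f(\theta,x_t)-f_*(x_t)),\\
B=\rE_{\theta\sim q_t}\rE_{a\sim p_t}o_t(a)(f_\theta(a)-f_*(a))^2 .
\end{gather*}
Then $q_{t+1}\propto q_te^X$ and $X\le1$. By Jensen's inequality, $\rE_{a\sim p_t}o_t(a)(\bar f(a)-f_*(a))^2\le B$.

Recall that $O_t$ and $r_t$ are conditionally independent, and that $|(g-r)^2-(g'-r)^2|\le2|g-g'|$ on $[0,1]$. Under $\rE'=\rE_t\rE_{\theta\sim q_t}$, it follows that
\[
\rE'\ell_1\ge\LS_t-B,\qquad \rE'\ell_2=B,\qquad \rE'\ell_1^2\le8(\LS_t+B),\qquad \rE'\ell_2^2\le4B .
\]
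Since $\ln y\le y-1$ and $e^X\le1+X+X^2$,
\begin{align*}
\rE_t\ln\rE_{\theta\sim q_t}e^X&\le-\eta(\LS_t+B)+\lambda\FG_t+24\eta^2\LS_t+72\eta^2B+3\lambda^2\\
&=-\LS_t/108+\lambda\FG_t+3\lambda^2 .
\end{align*}
Finally, $\ln(q_{t+1}(\theta_*)/q_t(\theta_*))=X(\theta_*)-\ln\rE_{\theta\sim q_t}e^X$, and $\rE_tX(\theta_*)=-\eta\rE_t\ell_1(\theta_*)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The bound is trivial if $T<\ln N$, so assume otherwise. Condition on the past at the start of an epoch with threshold parameter $R=R_k$. Then $\lambda\le1/2$ and $\lambda T\le R/4$. An epoch with $12R\ge T$ never crosses its threshold, so also $1/\lambda\le2T$. All sums below are over this epoch. By Lemma~\ref{lem:step} and optional stopping,
\begin{equation}
\rE\sum_t(\LS_t/108-\lambda\FG_t)\le\ln N+3\lambda^2T\le2\lambda R.\label{eq:epoch}
\end{equation}
Let $Z=\sum_t(f(\theta_t,x_t)-r_t(a_t))$. Then $\rE\sum_t\BE_t=\rE Z\le12R+1$. By \eqref{eq:decomp} and \eqref{eq:epoch}, the epoch has expected regret at most $15R$.

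Next let $Y=\rE\sum_t\rE_{\theta\sim q_t}|e_t(\theta)|$, so that $\rE\sum_t\FG_t\le Y$. Using \eqref{eq:dc} with $\mu=1/(216\lambda)$, and then \eqref{eq:epoch},
\[
Y\le R+Y/2+108\lambda\alpha T(1+\ln T).
\]
If $R^2\ge432\,\alpha T(1+\ln T)\ln N$, this gives $Y\le5R/2$. The martingale $Z-\sum_t\BE_t$ has mean absolute value at most $\sqrt T\le R/2$. Hence $\rE\max(Z,0)\le3R$, and the threshold is crossed with probability at most $1/4$.

Let $R_*$ be the first $R_k$ that is this large. The total expected regret is at most
\[
15\Big(2R_*+\sum_{j\ge1}4^{-j}2^jR_*\Big)=45R_*\le90\sqrt{432\,\alpha T(1+\ln T)\ln N}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{apx:sharp}

If $T<9H^2\iota^3SA$, the second term of the bound already dominates $HT$. We assume otherwise, so that $\lambda\le1/3$ and $\iota/\lambda\le T$.

By the inequalities of Bernstein and Hoeffding, with probability at least $1-1/(HT)$, all estimates in the warm-up satisfy
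\[
|\hat P(s'|z)-P(s'|z)|\le\sqrt{2P(s'|z)\iota/m(z)}+\iota/m(z),\qquad|\hat r-r|\le\sqrt\xi .
\]
We work on this event, whose complement adds at most $1$ to the expected regret. The first bound is at most $P(s'|z)/(2H)+2H\iota/m(z)$. Therefore, at every pair,
\begin{equation}
\sum_{s'}\big(\hat P-(1+1/H)P\big)_+\le\xi,\qquad\sum_{s'}\big(P-(1+1/H)\hat P\big)_+\le\xi .\label{eq:mult}
\end{equation}
Let $v$ take values in $[0,H]$. If $\xi<1$, Cauchy--Schwarz gives $|(\hat P-P)v|\le\sqrt{\xi Pv^2/2}+\xi/4$. In all cases, therefore,
\begin{equation}
|(\hat P-P)v|\le\min\big(H\sqrt\xi,\ Pv^2+H\xi\big).\label{eq:add}
\end{equation}
Write $\rE_\pi$ and $\hE_\pi$ for expectations under $P$ and $\hat P$. Let $\Xi(\pi)=\rE_\pi\sum_h\xi(z_h)$ and $\hat\Xi(\pi)=\hE_\pi\sum_h\xi(z_h)$.

\begin{lemma}\label{lem:compare}
For any function $\phi\in[0,B]$ of the trajectory,
\[
\hE_\pi\phi\le3\rE_\pi\phi+B\min(\hat\Xi(\pi),3\Xi(\pi)).
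\]
The same holds with the two models exchanged. In particular, $\hat\Xi\le6H\Xi$ and $\Xi\le6H\hat\Xi$.
\end{lemma}
\begin{proof}
Run $\pi$ with the substochastic kernel $\min(\hat P,(1+1/H)P)$. The resulting measure on partial trajectories is at most their law under $\hat P$, and at most $3$ times their law under $P$. By \eqref{eq:mult}, the total mass that it loses is at most $\min(\hat\Xi,3\Xi)$. This proves the inequality, and the argument is symmetric. For the last claim, take $\phi=\sum_h\xi(z_h)$.
\end{proof}

From now on $\xi$ and $\hat P$ are the frozen quantities. A subscript $t$ marks their values during the warm-up.

\begin{lemma}\label{lem:warm}
There is a variable $\rho\ge0$, determined by the warm-up, with $\rE\rho\le45\gamma S^2AH^2\iota^2/T_1+4H^3/\gamma$. On the event above, the warm-up has regret at most $T_1\rho$, and every $\pi$ satisfies
\[
\Xi(\pi)\le\delta(\pi):=12H(\gap(\pi)+\rho)/\gamma .
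\]
\end{lemma}
\begin{proof}
By \eqref{eq:add}, the values of $\pi$ in the true model and in the empirical model of episode $t$ differ by at most
\[
2H\,\hE_{t,\pi}\sum_h\sqrt{\xi_t(z_h)}\le\gamma\hat\Xi_t(\pi)/2+2H^3/\gamma .
\]
The choice of $\pi_t$, Lemma~\ref{lem:compare}, and $\xi\le\xi_t$ then give
\[
\gap(\pi_t)+\gamma\,\Xi(\pi)/(12H)\le\gap(\pi)+9\gamma H\,\Xi_t(\pi_t)+4H^3/\gamma .
\]
Let $\rho$ be the average of the last two terms over $t\le T_1$. Averaging the inequality bounds $\Xi(\pi)$, and taking $\pi=\pi^*$ bounds the regret.

The $j$th visit to $z$ occurs in an episode that starts with $m(z)\ge j-H$. Thus $\xi_t(z)$ sums to at most $H+4SH\iota^2$ over the visits to $z$. It follows that $\rE\sum_t\Xi_t(\pi_t)\le5S^2AH\iota^2$.
\end{proof}

The next lemma reduces the MDP to a linear problem on $Q$. Let $F(\pi)=\hE_\pi\sum_hu(h,z_h)$ and $\bar w=\hE_{\pi^*}\sum_hw(h,z_h)$.

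\begin{lemma}\label{lem:linear}
We have $\gap(\pi)\le3(F(\pi^*)-F(\pi))+325H^4\delta(\pi)$ and $\bar w\le5H^2+18H^4\delta(\pi^*)$.
\end{lemma}
\begin{proof}
Put $D_h=V_h^*-\hat V_h$. Backward induction with \eqref{eq:add} gives
\[
0\le D_h(s)\le4H\,\rE_{\pi^*}\Big[\sum_{j\ge h}\sqrt{\xi(z_j)}\,\Big|\,s_h=s\Big].
\]
The policy that switches from $\pi$ to $\pi^*$ at step $h$ has gap at most $\gap(\pi)$. By Cauchy--Schwarz and Lemma~\ref{lem:warm}, $\rE_\pi D_h(s_h)^2\le16H^3\delta(\pi)$. Now Lemma~\ref{lem:compare} and \eqref{eq:add} yield
\[
\hE_\pi\sum_h|(P-\hat P)D_{h+1}(z_h)|\le3(16H^4+H+H^2)\delta(\pi)\le54H^4\delta(\pi).
\]
Let $\Delta_h(s,a)=V_h^*(s)-r(s,a)-PV_{h+1}^*(s,a)\in[0,H]$, which vanishes on the actions of $\pi^*$. Then
\[
u=V_h^*-\hat PV_{h+1}^*-\Delta_h-(P-\hat P)D_{h+1}.
\]
The first two terms telescope under $\hE_\pi$. Since $\delta(\pi^*)\le\delta(\pi)$, we obtain
\[
F(\pi^*)-F(\pi)\ge\hE_\pi\sum_h\Delta_h-108H^4\delta(\pi).
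\]
By Lemma~\ref{lem:compare}, $\gap(\pi)=\rE_\pi\sum_h\Delta_h\le3\hE_\pi\sum_h\Delta_h+H^2\delta(\pi)$. This proves the first claim.

For the second, let $d_h=\hat V_h(s_h)-\hat P\hat V_{h+1}(z_h)$. Then $d_h\ge-2H\sqrt{\xi(z_h)}\ge-1-H^2\xi(z_h)$ and $\hE_{\pi^*}\sum_hd_h\le H$. Hence
\begin{align*}
\hE_{\pi^*}\sum_h\Var_{\hat P(\cdot|z_h)}(\hat V_{h+1})&\le\hE_{\pi^*}\sum_h\big[\hat V_h(s_h)^2-(\hat P\hat V_{h+1}(z_h))^2\big]\\
&\le2H\,\hE_{\pi^*}\sum_h(d_h)_+\le4H^2+2H^3\hat\Xi(\pi^*).
\end{align*}
Add the other two terms of $w$, and use $\hat\Xi\le6H\delta$.
\end{proof}

We are ready to analyze the second phase, conditionally on the warm-up. Sums over $t$ now run over $t>T_1$. Let $q_*\in Q$ be the occupancy measure of $\pi^*$ under $\hat P$.

\emph{Promises.} By \eqref{eq:add}, $|u|\le c$. By \eqref{eq:mult}, a single estimate of $u$ has variance at most $4w$, and its range is at most $H$. Bernstein's inequality shows that, with probability at least $1-1/(8H^2T)$, we have $|\hat u_t-u|\le6\sqrt{w\iota/n_t}$ whenever $n_t\ge2H\iota$. Moreover $2c\le4+H^2\xi$, and $12\sqrt{w\iota/n_t}\ge4$ when $n_t<2H\iota$. On this event, therefore,
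\begin{equation}
0\le U_t-u\le H^2\xi+\min\big(4,12\sqrt{w\iota/n_t}\big).\label{eq:promise}
\end{equation}
The analogue of \eqref{eq:decomp} is then
\begin{equation}
F(\pi^*)-F(\pi_t)\le\langle q_t,U_t-u\rangle-\langle q_t-q_*,U_t\rangle .\label{eq:rl-decomp}
\end{equation}
Since $|U_t-u|\le4H$ always, failure of the event adds at most $1$ to the expected sum.

\emph{Aggregation.} Let $a=\lambda U_t/w$ and $\nu=1-n_t/n_{t+1}$. As $c^2\le2+2H^2\xi\le2w$, we have $|a|\le1/2$, and so $e^a(1-\nu)-1\le a+a^2-\nu/2$. As $n_{t+1}-n_t\le H\le n_t$, we have $\nu\ge(n_{t+1}-n_t)/(2n_t)$. By the definition of $D_w$,
\[
D_w(q_*,\tilde q_{t+1})-D_w(q_*,q_t)=\langle q_t,w(e^a(1-\nu)-1)\rangle-\langle q_*,w(a+\ln(1-\nu))\rangle .
\]
Bregman projection gives $D_w(q_*,q_t)\le D_w(q_*,\tilde q_t)$. The initial divergence is at most $\bar w\iota+H^2$, and $\sum_t\ln(n_{t+1}/n_t)\le\iota$. Also $\langle q_t,U_t^2/w\rangle\le2+2H\hat\Xi(\pi_t)$, because $w\ge H$. Summing over $t$,
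\begin{equation}
\sum_t\Big[\langle q_*-q_t,U_t\rangle+\Big\langle q_t,\frac{w(n_{t+1}-n_t)}{4\lambda n_t}\Big\rangle\Big]\le\frac{2\bar w\iota+H^2}{\lambda}+\lambda\sum_t\big(2+2H\hat\Xi(\pi_t)\big).\label{eq:md}
\end{equation}

\emph{Decoupling.} Let $p_t$ be the law of $z_h$ under $\pi_t$ and the true dynamics, with $h$ uniform. Let $o_t$ be its function $o$ in $G_t$. Given the past and $G_t$, the mean of $n_{t+1}-n_t$ is $Ho_t$. By the inequality of arithmetic and geometric means,
\[
\min\big(4,12\sqrt{w\iota/n_t}\big)\le\frac{wHo_t}{4\lambda n_t}+4\min\Big(1,\frac{36\lambda\iota}{Ho_t}\Big).
\]
By Lemma~\ref{lem:graph}, the last term has expected sum at most $288\alpha(G_t)\lambda\iota^2$ along a true trajectory. By Lemma~\ref{lem:compare}, its inner product with $q_t$ is at most $864\alpha(G_t)\lambda\iota^2+12H\Xi(\pi_t)$. The other term is paid for, in expectation, by the left side of \eqref{eq:md}.

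Combining this with \eqref{eq:promise}, \eqref{eq:rl-decomp} and the bound on $\bar w$ gives
\[
\rE\sum_t(F(\pi^*)-F(\pi_t))\le\frac{11H^2\iota}{\lambda}+866\lambda\alpha\iota^2T+36H^4T\delta(\pi^*)+22H^3\,\rE\sum_t\delta(\pi_t)+1 .
\]
Let $R=\rE\sum_t\gap(\pi_t)$. Lemma~\ref{lem:linear} and the definition of $\delta$ imply
\[
R\le O\big(H\iota^{3/2}\sqrt{\alpha T}+H^5T\rho/\gamma\big)+4692H^5R/\gamma .
\]
The last term is at most $R/2$. By Lemma~\ref{lem:warm}, both $T_1\rE\rho$ and $H^5T\,\rE\rho/\gamma$ are $O(H^7S^2A\iota^2T^{1/3})$. This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{apx:free}

Here policies may depend on the history $\omega=(z_1,\ldots,z_h)$ of the episode. Let $\sigma_\pi(\omega)$ be the product of the action probabilities along $\omega$, and let $P(\omega)$ be the product of the transition probabilities. Put
\[
M_h=\big((2A)^h\sigma_\pi(\omega)\big)^{-1/b}\ge1/2,\qquad M_0=1 .
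\]
Every distribution $y$ satisfies $\sum_ay(a)^{1-1/b}\le A^{1/b}$. Hence $(1+\varepsilon)^hM_h$ is a supermartingale under $\pi$.

Given a function $\xi$ from pairs to $[0,1]$, let an alarm ring at step $h$ with probability $\xi(z_h)$. Let $\tau$ be its first ring, with $\tau=\infty$ if there is none. The ideal promise of $\pi$ is
\[
J_\xi(\pi)=\rE_\pi[M_\tau I(\tau\le H)]=\sum_\omega\nu_\xi(\omega)\,\xi(z_h)\,\psi_h(\sigma_\pi(\omega))\le1,
\]
where $\nu_\xi(\omega)=P(\omega)\prod_{j<h}(1-\xi(z_j))$ and $\psi_h(\sigma)=(2A)^{-h/b}\sigma^{1-1/b}$.

The following lemma is what limits the number of batches. Any promise that survives the exploration of $\pi$ would have been worth more in a mixture with $\pi$.

\begin{lemma}\label{lem:mix}
Let $\xi'\le\xi$, and let $\bar\pi$ be the policy with $\sigma_{\bar\pi}=(\sigma_\pi+\sigma_{\pi'})/2$. Then
\[
2J_\xi(\bar\pi)\ge J_\xi(\pi)-J_{\xi'}(\pi)+(1+\varepsilon)J_{\xi'}(\pi').
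\]
\end{lemma}
\begin{proof}
Concavity gives $2\psi_h(\sigma_{\bar\pi})\ge\psi_h(\sigma_\pi)+\psi_h(\sigma_{\pi'})$. Monotonicity gives $2\psi_h(\sigma_{\bar\pi})\ge2\psi_h(\sigma_{\pi'}/2)=(1+\varepsilon)\psi_h(\sigma_{\pi'})$. Apply these to the parts $\xi-\xi'$ and $\xi'$ of $\xi$, respectively:
\[
2J_\xi(\bar\pi)\ge\sum_\omega\nu_\xi(\xi-\xi')\psi_h(\sigma_\pi)+\sum_\omega\nu_\xi\big[(1+\varepsilon)\xi'+(\xi-\xi')\big]\psi_h(\sigma_{\pi'}).
\]
Since $\nu_\xi\le\nu_{\xi'}$, the first sum is at least $J_\xi(\pi)-J_{\xi'}(\pi)$. For the second, couple the two alarms by common uniform variables, so that $\tau\le\tau'$. The sum equals
\[
\rE_{\pi'}\Big[M_\tau I(\tau\le H)\big((1+\varepsilon)I(\tau'=\tau)+I(\tau'>\tau)\big)\Big].
\]
On $\{\tau'>\tau\}$, optional stopping bounds the conditional mean of $(1+\varepsilon)M_{\tau'}I(\tau'\le H)$ by $M_\tau$. So the sum is at least $(1+\varepsilon)J_{\xi'}(\pi')$.
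\end{proof}

The algorithm replaces $M_h$ by $\tilde M_h$, the product of the factors $\zeta$. It lies in $[1/3,2]$ and takes $O(H/\kappa)$ values. Define $\tilde J_\xi$ with $\tilde M_\tau$ in place of $M_\tau$, and let $\Xi_\xi(\pi)=\rE_\pi\sum_h\xi(z_h)$.

\begin{lemma}\label{lem:round}
For every policy, $e^{-\kappa}(J_\xi-1/T)\le\tilde J_\xi\le J_\xi$ and $\Xi_\xi/(2H)\le J_\xi\le3\Xi_\xi+1/T$.
\end{lemma}
\begin{proof}
We always have $\tilde M_h\le M_h$. Also $\tilde M_h\ge e^{-\kappa}M_h$, unless an action with probability $y<2^{-b/H}/(2A)$ was taken at some step $j\le h$. By optional stopping, such actions at step $j$ contribute at most
\[
\rE_\pi M_{j-1}\cdot A\cdot\frac{2^{-(b-1)/H}}{2A}\le\frac1{HT}
\]
to $J_\xi$. This proves the first claim. The second follows from it, using $\Xi_\xi/H\le\Pr(\tau\le H)\le\Xi_\xi$, $M_\tau\ge1/2$ and $\tilde M_\tau\le2$.
\end{proof}

There are at most $K$ batches, since $\Lambda\ge1$ and $\beta_K^2\ge T$. Every batch that starts has $\beta_k^2\le2T$. Define $o_t$ from the policy and the graph of episode $t$, as in Appendix~\ref{apx:sharp}, and let
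\[
\bar n_k=\frac1K\sum_{t\text{ before batch }k}o_t,\qquad\xi_k=\frac{C}{C+\bar n_k},\qquad J_k=J_{\xi_k},\qquad\eta_k=\frac{5H^4}{\kappa\beta_k}.
\]
Thus $\bar n_k$ is the predictable count of each store $(h,k)$, and $\xi_{k+1}\le\xi_k$.

Suppose that batch $k$ is completed, with length $m_k$. Apply Lemma~\ref{lem:graph} to the average of $o_t$ over the batch, with $\epsilon=CK/m_k$. It gives $\Xi_{\xi_{k+1}}(\pi_k)\le2\alpha HCK\iota/m_k$. By Lemma~\ref{lem:round} and the choice of $\Lambda$,
\begin{equation}
\beta_kJ_{k+1}(\pi_k)\le\eta_k .\label{eq:cover}
\end{equation}
This decoupling step is the only use of $\alpha$. The counterparts of $\BE$ and $\FG$ are
\[
B_k=\beta_kJ_k(\pi_k),\qquad\Phi_k=\max_\pi\big[(1-3\kappa)\beta_kJ_k(\pi)-\gap(\pi)\big]\ge0 .
\]

\begin{lemma}\label{lem:plan}
With probability at least $1-1/(HT)$, every batch satisfies
\[
\gap(\pi_k)\le(1+3\kappa)B_k-\Phi_k+2\eta_k .
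\]
\end{lemma}
\begin{proof}
Let $\pi_k^\circ$ attain $\Phi_k$, chosen as a function of $\xi_k$. In the empirical model with alarm rates $\hat\xi_h$, let $\hat v(\pi)$ be the expected reward collected before the alarm step. Let $\hat J(\pi)$ be the mean of $\tilde M_\tau I(\tau\le H)$ in the same model. By dynamic programming, $\pi_k$ maximizes $\hat v+\beta_k\hat J$ over all policies. It therefore suffices to show, for $\pi\in\{\pi_k,\pi_k^\circ\}$, that
\begin{equation}
\big|\hat v(\pi)+\beta_k\hat J(\pi)-V(\pi)-\beta_kJ_k(\pi)\big|\le3\kappa\beta_kJ_k(\pi)+\eta_k .\label{eq:eval}
\end{equation}

\emph{Independence.} Fix $(h,k)$. Condition on all labels, and on the episodes before batch $k$ that have other labels. This fixes $\pi_1,\ldots,\pi_{k-1}$, and hence $\xi_k$ and $\pi_k^\circ$. It also fixes the solution of \eqref{eq:plan} at the steps after $h$. None of these uses store $(h,k)$, and the environment does not react to earlier episodes. So the samples of each pair in that store remain i.i.d.\ with the correct law.

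Consider the empirical continuation values of $\hat v$ and $\hat J$ after step $h$, as functions of the next state. Call them $v\in[0,H-1]$ and $g\in[0,2]$. They are fixed by the conditioning. There is one such pair for each value of $\tilde M_h$ in the case of $\pi_k$, and one for each of at most $(SA)^H$ histories in the case of $\pi_k^\circ$.

\emph{Concentration.} Put $\chi=\kappa/(30H)$, so that $C=H\iota'/\chi^2$. Let $Y$ be a sum of adapted variables in $[0,B]$, and let $\bar Y$ be the sum of their conditional means. The bound $e^y\le1+y+y^2$ for $|y|\le1$ and Markov's inequality give $|Y-\bar Y|\le\chi\bar Y+B\iota'/\chi$, with probability at least $1-2e^{-\iota'}$. Together with Hoeffding's inequality, this yields
\begin{gather*}
|n_h-\bar n_k|\le\chi(\bar n_k+C),\qquad|(\hat P_h-P)g|\le\chi Pg+2\iota'/(\chi n_h),\\
|\hat r_h+\hat P_hv-r-Pv|\le H\sqrt{\iota'/n_h}.
\end{gather*}
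Take a union bound over stores, pairs, sample sizes and the functions above. The logarithm of their number is $O(H\iota)$, so all these inequalities hold with the stated probability if $c_0$ is large. The first implies $|\hat\xi_h-\xi_k|\le2\chi\xi_k$. The other two will be multiplied by $1-\hat\xi_h=n_h/(C+n_h)$, so the case $n_h=0$ is harmless.

\emph{Promises.} Let $M=\tilde M_h\in[1/3,2]$ and $Z=\xi_kM+(1-\xi_k)Pg$. Then
\begin{align*}
\big|\hat\xi_hM+(1-\hat\xi_h)\hat P_hg-Z\big|&\le4\chi\xi_k+\chi Pg+4\chi\xi_k\\
&\le\chi(1-\xi_k)Pg+10\chi\xi_k\le(\kappa/H)Z .
\end{align*}
Backward induction gives $(1-\kappa)\tilde J_{\xi_k}\le\hat J\le e^\kappa\tilde J_{\xi_k}$. By Lemma~\ref{lem:round}, $|\hat J-J_k|\le2\kappa J_k+1/T$.

\emph{Rewards.} At each step,
\[
\big|(1-\hat\xi_h)(\hat r_h+\hat P_hv)-r-Pv\big|\le H\hat\xi_h+H\sqrt{\iota'/(C+n_h)}\le2H\sqrt{2\xi_k}.
\]
Sum along a true trajectory of $\pi$, and use Cauchy--Schwarz and Lemma~\ref{lem:round}:
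\[
|\hat v-V|\le4H^2\sqrt{J_k}\le\kappa\beta_kJ_k+4H^4/(\kappa\beta_k).
\]
Since $\beta_k/T\le H^4/(\kappa\beta_k)$, the two estimates prove \eqref{eq:eval}.
\end{proof}

We now finish the proof on the event of Lemma~\ref{lem:plan}, whose complement adds at most $1$ to the expected regret. Evaluate the objective in $\Phi_k$ at the equal mixture of $\pi_k$ and $\pi_{k+1}$. Use Lemma~\ref{lem:mix}, inequality \eqref{eq:cover}, and $(1-3\kappa)(1+\varepsilon)/(1+\kappa)\ge1+19\kappa$. This gives
\[
2\Phi_k\ge(1-3\kappa)B_k-\eta_k+(1+19\kappa)B_{k+1}-\gap(\pi_k)-\gap(\pi_{k+1}).
\]
Bound both gaps by Lemma~\ref{lem:plan}, and put $\Psi_k=\Phi_k+6\kappa B_k$. Then
\[
\Psi_{k+1}+10\kappa B_{k+1}\le\Psi_k+5\eta_k .
\]
Gaps are nonnegative, so Lemma~\ref{lem:plan} also gives $\Psi_{k+1}\le2B_{k+1}+2\eta_k$. Therefore
\[
(1+3\kappa)\Psi_{k+1}+4\kappa B_{k+1}\le\Psi_k+6\eta_k .
\]
Let $\ell$ be the last batch. Multiply by $\beta_k^2$ and sum over $k<\ell$. Since $\beta_{k+1}^2\le(1+3\kappa)\beta_k^2$, the terms in $\Psi$ telescope. As $\Psi_1\le2$ and $B_1\le1$, we obtain
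\[
\sum_{k\le\ell}\beta_k^2B_k=O\Big(H^4\kappa^{-2}\sum_{k\le\ell}\beta_k\Big)=O(H^4\kappa^{-3}\beta_\ell).
\]
By Lemma~\ref{lem:plan}, the regret is at most
\[
\sum_{k\le\ell}2\Lambda\beta_k^2(2B_k+2\eta_k)=O(\Lambda H^4\kappa^{-3}\beta_\ell).
\]
The completed batches have total length at most $T$, so $\beta_\ell^2\le1+3\kappa T/\Lambda$. If $\kappa T\ge\Lambda$, the regret is therefore $O(H^4\kappa^{-3}\sqrt{\kappa\Lambda T})$. If $\kappa T<\Lambda$, the trivial bound $HT$ is already smaller than this. Finally, $1/\kappa=O(H\iota)$ and $\kappa\Lambda=O(\alpha H^2\iota^4)$, which gives $O(H^8\iota^5\sqrt{\alpha T})$. \qed

\begin{thebibliography}{99}
\bibitem{ADKLS12} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
\bibitem{ACGMMS17} N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput., 2017.
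\bibitem{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{BT02} R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
\bibitem{CHK16} A. Cohen, T. Hazan, and T. Koren. Online learning with feedback graphs without the graphs. ICML, 2016.
\bibitem{DMMSS20} C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Reinforcement learning with feedback graphs. NeurIPS, 2020.
\bibitem{FMKMPV23} C. Fiegel, P. M\'enard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. ICML, 2023.
\bibitem{FGQRS23} D. Foster, N. Golowich, J. Qian, A. Rakhlin, and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS, 2023.
\bibitem{F
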